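\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\prox{\mathsf{prox}}
\def\err{\mathsf{err}}
\def\Scal{\mathcal{S}}
\def\Tcal{\mathcal{T}}
\def\Bcal{\mathcal{B}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Frame-Based Approximation of the\\Total Variation Proximal Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of total variation (TV) can be approximated in closed form by soft-thresholding in a one-level Haar frame. Chandler, Shoushtari, Wohlberg, and Kamilov bounded the error by $O(\tau\sqrt n)$, where $\tau$ is the scaling parameter and $n$ is the number of pixels. We determine how much can be gained by using any other Parseval frame, local or not and of any redundancy, for anisotropic and isotropic TV on a periodic grid of fixed dimension $d$. If the frame coefficients are processed by arbitrary nonexpansive maps in blocks of size $b$, at most a small fraction of $n$, the best worst-case error is of exact order $\tau\sqrt n\,b^{-1/d}$. If each block is shrunk by a factor that depends on its norm, the error on large grids is at least a constant times $\tau\sqrt n$, whatever the block sizes. Finally, among shrinkage rules that are proximal operators, the Haar operator has the smallest $\epsilon$-subdifferential error up to a factor $1-2/(dN)$ on grids of even side $N\ge4$.
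\end{abstract}

\section{Introduction}

A standard way to recover an image $x\in\R^n$ from noisy linear measurements $y\approx Ax$ is to minimize
\begin{equation}\label{eq:problem}
\tfrac12\|y-Ax\|^2+\lambda h(x),
\end{equation}
where $h$ is total variation (TV)~\cite{ROF} and $\|\cdot\|$ is the Euclidean norm. We work on the periodic grid $(\mathbb Z/N\mathbb Z)^d$, so that $n=N^d$. The discrete gradient $D$ has components $[D_jx]_i=x_{i+e_j}-x_i$, where $e_1,\dots,e_d$ are the unit steps of the grid. Anisotropic and isotropic TV are
\[
h^{\rm a}(x)=\sum_i\sum_{j=1}^d\big|[D_jx]_i\big|,\qquad
h^{\rm i}(x)=\sum_i\Big(\sum_{j=1}^d[D_jx]_i^2\Big)^{1/2},
\]
and $h$ stands for either one. Proximal methods for~\eqref{eq:problem} repeatedly evaluate
\[
\prox_{\tau h}(z)=\mathop{\mathsf{arg\,min}}_x\big\{\tfrac12\|x-z\|^2+\tau h(x)\big\},
\]
which usually takes an inner iterative solver~\cite{BT}.

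Kamilov~\cite{K16,K17} replaced this solver by an operator $\Scal_\tau(z)=W^\T\Tcal(Wz)$. Here $W$ is the one-level undecimated Haar frame, and $\Tcal$ soft-thresholds the difference coefficients, singly or in blocks of $d$. Chandler, Shoushtari, Wohlberg, and Kamilov~\cite[Proposition~3]{CSWK} proved that $\Scal=\Scal_\tau$ satisfies, for all $z$,
\begin{align}
\Scal(z)&=\prox_{\tau h}(z+\delta)\quad\text{for some }\delta\text{ with }\|\delta\|\le\tau\epsilon_1,\label{eq:eps1}\\
z-\Scal(z)&\in\tau\,\partial_{\tau\epsilon_2}h(\Scal(z)),\label{eq:eps2}
\end{align}
with $\epsilon_1=4d\sqrt n$ and $\epsilon_2=4nd^2$, where $\partial_\epsilon$ is the $\epsilon$-subdifferential.

The formula $W^\T\Tcal(Wz)$ leaves much room for improvement. One could add wavelet levels, use directional, random, or learned frames, enlarge the blocks, or change the thresholding rule. Such an operator may be global, with every output pixel depending on every input pixel, so arguments about the size of a stencil do not limit its accuracy. This paper gives lower bounds that hold for all Parseval frames at once. Its contributions are as follows.
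\begin{enumerate}[label=(\arabic*)]
\item For nonexpansive maps on blocks of at most $b\le c_dn$ coefficients, the worst-case error is at least $c_d\tau\sqrt n\,b^{-1/d}$, where $c_d>0$ depends only on $d$. Weighted patches attain this order, so global or multiscale atoms gain at most a constant factor.
\item For rules that shrink each block according to its norm, the worst-case error is at least $c\tau\sqrt n$ once $N$ exceeds an absolute constant, even with unbounded block sizes. For fixed $d$, no such rule improves the order of $\epsilon_1$ or $\epsilon_2$.
\item The Haar operator satisfies~\eqref{eq:eps2} with $\epsilon_2=nd^2$ for anisotropic TV and $\epsilon_2=nd$ for isotropic TV. For even $N\ge4$, no proximal shrinkage rule in any Parseval frame lowers these values by more than a fraction $2/(dN)$. If it shrinks anything other than rescaled or rotated copies of the terms of TV, it has no finite $\epsilon_2$.
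\end{enumerate}

\section{Related Work}

The link between wavelet shrinkage and TV is well established. Haar thresholding minimizes the continuum TV denoising functional in two dimensions up to a constant factor~\cite{CDPX}. Cycle spinning~\cite{CD} with one Haar level is a numerical scheme for one-dimensional TV diffusion~\cite{SWBMW}, and frame-based analysis models converge to TV-type models under grid refinement~\cite{CDOS}. These results do not give the accuracy of the best frame on a fixed grid.

Applying a proximal operator to Parseval frame coefficients and synthesizing gives another proximal operator~\cite{PPNN,CSWK}. The construction is closely related to the proximal average~\cite{Yu} and is an instance of the proximal comixture of Combettes and Cornejo~\cite{CC}. For the Haar frame, their Proposition~3.7(ii) implies~\eqref{eq:eps2} with $\epsilon_2=2nd^2$ for anisotropic TV and $2nd$ for isotropic TV. These are the best earlier constants that we know. We halve them and show that the new values are asymptotically optimal. We know of no earlier lower bound that covers arbitrary frames.

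Two ideas in our proofs come from elsewhere. Hiding one large coordinate from a few linear measurements by adding dense noise is a standard device in lower bounds for sketching~\cite{PW,ANPW}. What we add is a family of images on which such a hidden coordinate controls the TV solution far away, and the use of the Parseval identity to sum over any number of blocks. The matching upper bound solves TV problems in weighted windows, as the local TV filter of Louchet and Moisan~\cite{LM} does, and joins them by a standard partition of unity.

\section{Approximating Total Variation with Frames}

\subsection{Method}

We keep the form of the Haar operator and free each of its ingredients.

\begin{definition}\label{def:frame}
A \emph{frame operator} is a map
\[
\Scal(z)=\sum_kW_k^\T\,\Tcal_k(W_kz),\qquad\text{where}\quad\sum_kW_k^\T W_k=I,
\]
and the sums have any finite number of terms, called blocks.
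\begin{enumerate}[label=(\roman*)]
\item It has \emph{block size} $b$ if each $W_k$ has at most $b$ rows and each $\Tcal_k$ is nonexpansive.
\item It is a \emph{shrinkage operator} if $\Tcal_k(u)=\phi_k(\|u\|)\,u$ for Borel functions $\phi_k:[0,\infty)\to[0,1]$. The blocks may have any size.
\item A shrinkage operator is \emph{proximal} if each $\zeta_k(\rho):=\rho(1-\phi_k(\rho))$ is nondecreasing and $1$-Lipschitz.
\end{enumerate}
\end{definition}

All ingredients may depend on $\tau$, $N$, and $d$. Class (ii) includes soft, hard, firm, and James--Stein thresholding of single coefficients or of blocks. Condition (iii) says that $\Tcal_k$ is the proximal operator of a convex radial function. The Haar operator belongs to all three classes, with $b\le d$.

We measure accuracy on inputs of moderate amplitude, which makes the lower bounds stronger:
\[
\err(\Scal):=\sup\big\{\|\Scal(z)-\prox_{\tau h}(z)\|:\ \|z\|_\infty\le4d\tau\big\}.
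\]
Property~\eqref{eq:eps1} and nonexpansiveness give $\|\Scal(z)-\prox_{\tau h}(z)\|\le\tau\epsilon_1$. Property~\eqref{eq:eps2}, added to the subgradient inequality at $\prox_{\tau h}(z)$, gives $\|\Scal(z)-\prox_{\tau h}(z)\|^2\le\tau^2\epsilon_2$. Hence
\begin{equation}\label{eq:transfer}
\epsilon_1\ge\err(\Scal)/\tau,\qquad\epsilon_2\ge\big(\err(\Scal)/\tau\big)^2.
\end{equation}

To treat both versions of TV together, write $h(x)=\sum_G\|D_Gx\|$. A \emph{group} $G$ is a single difference in the anisotropic case and the $d$ differences at one pixel in the isotropic case. The number of groups is $\nu=nd$ or $\nu=n$, respectively.

\subsection{Theoretical Analysis}

The following results hold for both versions of TV and every $\tau>0$. Their proofs are in the Appendix.

\begin{proposition}\label{prop:block}
For each $d\ge1$ there is $c_d>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
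\item If $1\le b\le c_dn$, every frame operator with block size $b$ satisfies
\[
\err(\Scal)\ge c_d\,\tau\sqrt n\;b^{-1/d}.
\]
\item If $2^d\le b\le n$, some frame operator with block size $b$, whose maps $\Tcal_k$ are proximal operators, satisfies~\eqref{eq:eps2} for all $z$ with $\epsilon_2=32\pi^2d^2\,n\,b^{-2/d}$.
\end{enumerate}
\end{proposition}

By~\eqref{eq:transfer}, for $2^d\le b\le c_dn$ the optimal error has order $\tau\sqrt n\,b^{-1/d}$ and the optimal $\epsilon_2$ has order $nb^{-2/d}$. For $b<2^d$, the identity map already has error at most $2d\tau\sqrt n$. The number of blocks plays no role, and neither do the supports of the atoms.

The images behind part (a) consist of thin tubes of length about $\ell$. Each tube has a gate, whose state decides whether a small excess of intensity at one end spreads evenly along the tube. This changes the output by about $\tau/\ell$ per pixel. Bending the tubes at random puts the gate at any of $\ell^d$ positions while the end stays fixed. A block of $b\ll\ell^d$ linear measurements cannot read the gate through noise that TV removes exactly.

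The maps $\Tcal_k$ in part (b) solve small TV problems, so they are not given in closed form. The next result shows that large blocks do not improve the order of the error under the usual closed-form rules.

\begin{proposition}\label{prop:floor}
There are absolute constants $c>0$ and $N_0$ such that, for $d\ge1$ and $N\ge N_0$, every shrinkage operator satisfies $\err(\Scal)\ge c\,\tau\sqrt n$.
\end{proposition}

Thus the growth of $\epsilon_1$ and $\epsilon_2$ with $n$ in~\cite{CSWK} is optimal throughout class (ii). For proximal rules we can also identify the best constant.

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The Haar operator $\Scal_\tau$ satisfies~\eqref{eq:eps2} for all $z$ with $\epsilon_2=d\nu$.
\item Let $N\ge4$ be even, and let a proximal shrinkage operator satisfy~\eqref{eq:eps2} for all $z$ with a finite $\epsilon_2$. Then each block with $W_k\ne0$ and $\zeta_k\not\equiv0$ has $W_k^\T W_k=a_k^2D_G^\T D_G$ for some group $G$ and some $a_k>0$. Moreover,
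\[
\epsilon_2\ge\Big(1-\frac{2}{dN}\Big)\,d\nu.
\]
\end{enumerate}
\end{proposition}

For example, soft-thresholding a second Haar level with any positive threshold makes~\eqref{eq:eps2} false for every finite $\epsilon_2$.

\section{Discussion}

Table~\ref{tab} compares the constants for two-dimensional images. On a $512\times512$ grid, the Haar operator is within $0.2\%$ of the best proximal shrinkage operator in this measure.

\begin{table}[h]
\centering
\caption{Values of $\epsilon_2/n$ for $d=2$ and even $N\ge4$.}\label{tab}
\vspace{1mm}
\begin{tabular}{lcc}
\toprule
&Anisotropic&Isotropic\\
\midrule
Haar operator, bound in~\cite{CSWK}&$16$&$16$\\
Haar operator, bound implied by~\cite{CC}&$8$&$4$\\
Haar operator, Proposition~\ref{prop:sharp}(a)&$4$&$2$\\
Lower bound for all proximal shrinkage operators&$4-4/N$&$2-2/N$\\
\bottomrule
\end{tabular}
\end{table}

The error persists inside a reconstruction algorithm. Take $A=I$, a step size $0<\gamma\le1$, and $\tau=\gamma\lambda$. Given $z$, put $x=\Scal(z)$ and $y=x+(z-x)/\gamma$. Then $x=\Scal((1-\gamma)x+\gamma y)$, so $x$ is a fixed point of the approximate proximal gradient iteration for the data $y$. The minimizer $x^*$ of~\eqref{eq:problem} satisfies the same equation with $\prox_{\tau h}$ in place of $\Scal$. Nonexpansiveness then gives $\|x-x^*\|\ge\frac12\|\Scal(z)-\prox_{\tau h}(z)\|$.

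Some normalization of the frame is necessary, because one-hidden-layer networks with unrestricted weights approximate every continuous map on a compact set~\cite{Pinkus}. Exact tightness is not needed. For an operator $V^\T\Tcal(Wz)$ with $\|V\|\|W\|\le K$ and $K\ge1$, the proof of Proposition~\ref{prop:block}(a) applies with $K^2b$ in place of $b$, using $\sum_k\|V_kv\|\|W_kv\|\le K\|v\|^2$.

Our lower bounds concern the worst case and a single analysis--synthesis pass. The constants in Propositions~\ref{prop:block}(a) and~\ref{prop:floor} are not optimized, and their proofs need grids far larger than practical images. These two results settle orders of growth, whereas Proposition~\ref{prop:sharp} is informative at ordinary image sizes.

\section{Conclusion}

For nonexpansive block maps in a Parseval frame on a large grid, the attainable accuracy for the TV proximal operator is set by the block size and decays like $b^{-1/d}$. Shrinkage by the block norm keeps an error of order $\tau$ per pixel at every block size. Among proximal shrinkage rules, the one-level Haar operator is asymptotically optimal for the $\epsilon$-subdifferential error, including the constant.

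\section{Appendix}

Replacing $\Scal$ by $\tau^{-1}\Scal(\tau\,\cdot)$ preserves each class in Definition~\ref{def:frame}, so we take $\tau=1$. The letters $c$ and $C$ denote positive constants that depend only on $d$.

Let $\Bcal=\{p\in\R^{nd}:\|p_G\|\le1\text{ for all }G\}$. We call $p\in\Bcal$ a \emph{certificate} of $x$ if $p_G=D_Gx/\|D_Gx\|$ whenever $D_Gx\ne0$. Since $h$ is the support function of $D^\T\Bcal$,
\begin{align}
x=\prox_h(z)&\iff z-x=D^\T p\ \text{ for a certificate $p$ of }x,\label{eq:cert}\\
g\in\partial_\epsilon h(x)&\iff g\in D^\T\Bcal\ \text{ and }\ h(x)-\ip gx\le\epsilon.\label{eq:gap}
\end{align}
We view $f\in\R^{nd}$ as a flow on the links from $i$ to $i+e_j$. Its net outflow is the image $-D^\T f$. We write $\one_U$ for the indicator of a set $U$ and $\one_i$ for that of a pixel $i$.

The first two propositions use the same random image, which we now construct.

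\paragraph{Tubes.}
Fix an integer $\ell\ge4d$, put $L=35d^2\ell$, and assume $N\ge2L$. For $t\in\{0,\dots,\ell-1\}^d$, define a lattice path from the origin as follows. It takes $\ell$ steps $e_1$. Then, for $j=2,\dots,d$ in turn, it repeats the pair of steps $(e_j,e_1)$ exactly $6t_j$ times. Finally it takes steps $e_1$ until its first coordinate is $L$. Its \emph{gate} is the point
\[
s(t)=(6d\ell+t_1,\,6t_2,\dots,6t_d).
\]
The gate lies on the final straight part, at least $5\ell$ steps after the last turn.

Translate the path and its gate by all vectors $(2La_1,6a_2,\dots,6a_d)$ with integers $0\le a_1<\lfloor N/(2L)\rfloor$ and $0\le a_j<\lfloor N/12\rfloor$ for $j\ge2$. This gives paths indexed by $m=1,\dots,M$, with gates $s_m$, where $M\ge cn/\ell$. Distinct paths are at $\ell_\infty$ distance at least $3$. Indeed, two points of one path whose first coordinates differ by at most $2$ differ by at most $3$ in each other coordinate, and the translates are spaced by $6$. All coordinates lie in $[0,N-3]$, so periodicity does not reduce this separation.

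Let $\Delta=\{0,e_1,\dots,e_d\}$. For anisotropic TV, the \emph{tube} $U_m$ is the $m$th path. For isotropic TV, it is the path plus $\Delta$. When $d=1$ the two versions agree, and we use the anisotropic convention. A set $i+\Delta$ can meet a tube only if $i$ is within $\ell_\infty$ distance $1$ of its path. Hence no group involves pixels from two tubes.

Let $U_m^-$ be the pixels of $U_m$ whose first coordinate is at most that of $s_m$, and let $U_m^+=U_m\setminus U_m^-$. A path has at most two points with any given first coordinate, so
\begin{equation}\label{eq:sizes}
\ell\le|U_m^-|\le28d^2\ell\le|U_m^+|.
\end{equation}
Let $v_m$ equal $1/(2\ell)$ on the first $\ell$ points of the $m$th path and $0$ elsewhere. These vectors are orthogonal and \emph{do not depend on $t$}. Put
\[
\Lambda:=\sum_m\|v_m\|^2=\frac M{4\ell}\ge\frac{cn}{\ell^2}.
\]

Let $\Xi$ be the set of pixels that are the gate of some path for some $t$. For any fixed $t$, a pixel $i\in\Xi$ either lies on the final straight part of a path or has $i+\Delta$ disjoint from all tubes. Define $H:\R^\Xi\to\R^n$ by
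\[
H\xi=\sum_{i\in\Xi}\xi_i(\one_i-\one_{i+e_1}).
\]
This is the net outflow of the flow $\xi_i$ on the links from $i$ to $i+e_1$. The map $H$ does not depend on $t$ either.

\paragraph{The random image.}
Draw the following independently: $t$ uniformly, fair bits $\alpha_m,\beta_m\in\{0,1\}$, and $\xi_i$ for $i\in\Xi$ with density $16\cos^2(8\pi\xi_i)$ on $[-\frac1{16},\frac1{16}]$. Each gate $s_m$ is then uniform on $\ell^d$ distinct pixels of $\Xi$. Let $x^0$ be the indicator of the union of the tubes, and let $p^0$ be its certificate that vanishes on groups with $D_Gx^0=0$. Set
\begin{equation}\label{eq:z}
z=x^0+D^\T p^0+\sum_m\alpha_mv_m+H\Big(\xi+\frac78\sum_m\beta_m\one_{s_m}\Big).
\end{equation}
The last two terms have disjoint supports and entries of magnitude at most $1$. Thus $\|z\|_\infty\le2d+2\le4d$.

For a random image $X$, we measure the interaction between the two bits of each tube by
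\[
R(X):=\sum_m\E\big[(2\alpha_m-1)(2\beta_m-1)\ip{v_m}{X}\big].
\]
The functional $R$ is linear, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|R(X)|\le\sqrt\Lambda\;\E\|X\|.
\end{equation}

\begin{lemma}\label{lem:true}
There is a random image $\widehat x$, zero outside the tubes and constant on each $U_m^\pm$, such that
\[
R(\widehat x)\ge\frac{\Lambda}{896\,d^2},\qquad\|\widehat x-\prox_h(z)\|\le C\sqrt{\Lambda/\ell}.
\]
For anisotropic TV, $\widehat x=\prox_h(z)$.
\end{lemma}

\begin{proof}
Let $\widehat x=x^0+\sum_m\alpha_my_m$, where
\[
y_m=\frac{\one_{U_m}}{2|U_m|}+\beta_m\eta_m\Big(\frac{\one_{U_m^-}}{|U_m^-|}-\frac{\one_{U_m^+}}{|U_m^+|}\Big),
\qquad\eta_m=\frac{|U_m^+|}{2|U_m|}+\xi_{s_m}-\frac18.
\]
By~\eqref{eq:sizes}, $\frac1{16}\le\eta_m\le|U_m^+|/(2|U_m|)$. Hence $y_m$ is nonnegative, has sum $\frac12$, and is at most $1/(2\ell)$ everywhere. Since $v_m$ is supported in $U_m^-$,
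\[
\ip{v_m}{\widehat x}=\frac12\Big(1+\frac{\alpha_m}{2|U_m|}+\frac{\alpha_m\beta_m\eta_m}{|U_m^-|}\Big).
\]
Only the last term contributes to $R$, so $R(\widehat x)=\frac18\sum_m\E[\eta_m/|U_m^-|]\ge\Lambda/(896d^2)$.

We next build a certificate. Form a spanning tree of $U_m$ from the path, attaching each remaining pixel by one \emph{side link} that starts at a path point. Let $f^m$ be the flow on this tree with net outflow $v_m-y_m$. Both $v_m$ and $y_m$ are nonnegative with sum $\frac12$, so $|f^m|\le\frac12$ on every link. On side links, $|f^m|\le1/(2\ell)$. The gate link from $s_m$ to $s_m+e_1$ separates $U_m^-$ from $U_m^+$ in the tree, so it carries $|U_m^+|/(2|U_m|)-\beta_m\eta_m$.

Let $f$ be $\sum_m\alpha_mf^m$ plus the flow that produces the last term of~\eqref{eq:z}. Then
\[
z-\widehat x=D^\T(p^0-f),
\]
and $f$ is supported on groups with $D_Gx^0=0$. Call a tube \emph{broken} if $\alpha_m=\beta_m=1$. The gate link of a broken tube carries a total flow of exactly $1$. If $(\alpha_m,\beta_m)=(0,1)$, the group containing the gate link has $\|f_G\|\le\frac{15}{16}$. Every other group has $\|f_G\|\le\frac9{16}+\frac d{2\ell}<1$.

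Suppose $G$ does not involve both halves $U_m^\pm$ of a broken tube. Then $D_G\widehat x$ is a positive multiple of $D_Gx^0$, so $p^0-f$ meets the certificate conditions on $G$.

For anisotropic TV, the only remaining groups are the gate links of broken tubes. There $D_G\widehat x<0$ and $(p^0-f)_G=-1$. Thus $\widehat x=\prox_h(z)$ by~\eqref{eq:cert}.

For isotropic TV, the remaining groups are those at $s_m$ and at $s_m+e_j$, $j\ge2$, for broken tubes. At $s_m$, the gradient of $\widehat x$ is a negative multiple of $e_1$, and $(p^0-f)_G$ differs from $-e_1$ only by the side flows. At $s_m+e_j$, we have $f_G=0$ and $\|D_G(\widehat x-x^0)\|\le C/\ell$, while $\|D_Gx^0\|\ge1$ because $s_m+2e_j$ is outside the tubes. So a correction of norm at most $C/\ell$ on each of at most $dM$ groups turns $p^0-f$ into a certificate $p$ of $\widehat x$. By~\eqref{eq:cert} and nonexpansiveness,
\[
\|\widehat x-\prox_h(z)\|\le\|D^\T(p-p^0+f)\|\le C\sqrt M/\ell\le C\sqrt{\Lambda/\ell}.\qedhere
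\]
\end{proof}

\paragraph{The interaction for a frame operator.}
Define the deterministic objects
\[
B_k=W_kH,\qquad w_{km}=W_kv_m,\qquad F_{km}(u)=\ip{w_{km}}{\Tcal_k(u+w_{km})-\Tcal_k(u)}.
\]
With $\alpha_m$ and $\beta_m$ set to $0$, the vector $W_kz$ equals $u_{km}+B_k\xi$, where $u_{km}$ depends only on $t$ and the other bits. Averaging over the four values of $(\alpha_m,\beta_m)$ gives
\begin{equation}\label{eq:R}
R(\Scal(z))=\frac14\sum_{k,m}\E\Big[F_{km}\big(u_{km}+B_k\xi+\tfrac78B_k\one_{s_m}\big)-F_{km}\big(u_{km}+B_k\xi\big)\Big].
\end{equation}
The Parseval identity gives
\begin{equation}\label{eq:parseval}
\sum_{k,m}\|w_{km}\|^2=\Lambda.
\end{equation}

\begin{lemma}\label{lem:noise}
The noise $\xi$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every bounded Borel function $F$ and every $a\in\R^\Xi$,
\[
|\E F(\xi+a)-\E F(\xi)|\le16\pi\|F\|_\infty\|a\|.
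\]
\item For every matrix $B\ne0$, vector $u_0$, and number $\sigma>0$,
\[
\E\min\Big\{1,\frac\sigma{\|u_0+B\xi\|}\Big\}\le6\Big(\frac\sigma{\|B\|_{\rm F}}\Big)^{1/3},
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $\varrho$ of $\xi$ is $C^1$ with compact support. The vector $Y=\nabla\log\varrho(\xi)$ has independent coordinates $-16\pi\tan(8\pi\xi_i)$, with mean $0$ and variance $(16\pi)^2$. Therefore
\[
\|\varrho(\cdot-a)-\varrho\|_{L^1}\le\int|\ip a{\nabla\varrho}|=\E|\ip aY|\le16\pi\|a\|,
\]
which proves (a).

For (b), let $u=u_0+B\xi$ and $g(\xi)=(\sigma^2+\|u\|^2)^{1/2}$. Then $\nabla g=B^\T u/g$ and
\[
\operatorname{div}\nabla g=\frac{\|B\|_{\rm F}^2}g-\frac{\|B^\T u\|^2}{g^3}\ge\frac{\sigma^2\|B\|_{\rm F}^2}{g^3}.
\]
Integration by parts gives $\E\operatorname{div}\nabla g=-\E\ip{u/g}{BY}\le\E\|BY\|\le16\pi\|B\|_{\rm F}$. Hence $\E(\sigma/g)^3\le16\pi\sigma/\|B\|_{\rm F}$. Since $\min\{1,\sigma/\|u\|\}\le\sqrt2\,\sigma/g$, Jensen's inequality completes the proof.
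\end{proof}

\section*{Proof of Proposition~\ref{prop:block}}

\begin{proof}
\textbf{Part (a).}
Let $P_k$ be the orthogonal projection of $\R^\Xi$ onto the row space of $B_k$. It is deterministic and has rank at most $b$. Since $s_m$ is uniform on $\ell^d$ pixels,
\[
\E\|P_k\one_{s_m}\|^2\le\ell^{-d}\operatorname{tr}P_k\le b\,\ell^{-d}.
\]
Nonexpansiveness gives $|F_{km}|\le\|w_{km}\|^2$. Also $B_k\one_{s_m}=B_kP_k\one_{s_m}$, so for block $k$ the gate has the same effect as shifting $\xi$ by $\frac78P_k\one_{s_m}$. Apply Lemma~\ref{lem:noise}(a) to each term of~\eqref{eq:R}, conditionally on $t$ and the bits. With~\eqref{eq:parseval}, this yields
\[
|R(\Scal(z))|\le4\pi\sum_{k,m}\|w_{km}\|^2\,\E\|P_k\one_{s_m}\|\le4\pi\Lambda\sqrt{b/\ell^d}.
\]
Now apply~\eqref{eq:CS} to $\widehat x-\Scal(z)$ and use Lemma~\ref{lem:true}:
\[
\err(\Scal)\ge\sqrt\Lambda\,\Big(\frac1{896d^2}-4\pi\sqrt{b/\ell^d}-\frac C{\sqrt\ell}\Big).
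\]
Choose $\ell=\lceil C'b^{1/d}\rceil$, with $C'\ge4d$ depending only on $d$ and so large that the bracket is at least $1/(1792d^2)$. The requirement $N\ge70d^2\ell$ holds if $b\le c_dn$ and $c_d$ is small enough. Since $\sqrt\Lambda\ge c\sqrt n/\ell$, part (a) follows.

\medskip
\textbf{Part (b).}
Let $r=\lfloor b^{1/d}\rfloor$, so that $2\le r\le N$. Let $\psi$ be the image of unit norm that is a positive multiple of $\prod_j\sin(\pi i_j/r)$ on $\{1,\dots,r-1\}^d$ and is zero elsewhere. Then
\[
\|D\psi\|^2=4d\sin^2\frac{\pi}{2r}\le\frac{d\pi^2}{r^2}.
\]
For each grid point $a$, define
\[
\psi_a(i)=\psi(i-a),\qquad\omega_a=\psi_a^2,\qquad
\mu_a(i)=\frac1{2d}\sum_{j=1}^d\big(\omega_a(i)+\omega_a(i-e_j)\big).
\]
Then $\sum_a\omega_a=\sum_a\mu_a=1$, and $\mu_a$ is supported on at most $r^d\le b$ pixels. Products with these weights are taken pixelwise.

Let $h_a$ be TV with the terms at pixel $i$ weighted by $\omega_a(i)$. It involves only pixels in the support of $\mu_a$. Let $x^a$ minimize
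\[
\tfrac12\|\sqrt{\mu_a}\,(x-z)\|^2+h_a(x)
\]
over images that vanish outside this support, and set $\Scal(z)=\sum_a\mu_ax^a$. This is a frame operator with block size $b$: the vector $W_az$ is the restriction of $\sqrt{\mu_a}\,z$ to the support, and $\Tcal_a$ is the proximal operator of $u\mapsto h_a(u/\sqrt{\mu_a})$.

Write $x=\Scal(z)$. Optimality gives $p^a\in\Bcal$ with
\[
\mu_a(z-x^a)=D^\T(\omega_ap^a),\qquad\ip{\omega_ap^a}{Dx^a}=h_a(x^a).
\]
Summing over $a$ gives $z-x=D^\T p$, where $p=\sum_a\omega_ap^a\in\Bcal$. Let $q$ be a certificate of $x$, and put $g^a=D^\T(\omega_aq)-\mu_aD^\T q$, which vanishes outside the support of $\mu_a$. Since $\ip{\omega_a(q-p^a)}{Dx^a}\le0$,
\begin{align*}
h(x)-\ip p{Dx}&\le\sum_a\ip{\omega_a(q-p^a)}{D(x-x^a)}\\
&=\sum_a\Big(\ip{g^a}{x-x^a}-\|\sqrt{\mu_a}\,(x-x^a)\|^2\Big)
\le\frac14\sum_a\sum_{i:\,\mu_a(i)>0}\frac{(g^a_i)^2}{\mu_a(i)}.
\end{align*}
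The equality uses $\sum_a\mu_a(x-x^a)=0$.

Fix $a$ and $i$, and let $w_1,\dots,w_{2d}$ be the numbers whose average defines $\mu=\mu_a(i)$. The entries of $q$ lie in $[-1,1]$, so $|g_i^a|\le\sum_l|w_l-\mu|$. By the Cauchy--Schwarz inequality,
\[
(g_i^a)^2\le8d\mu\sum_l(\sqrt{w_l}-\sqrt\mu)^2
\le32d\mu\sum_l\big(\sqrt{w_l}-\psi_a(i)\big)^2
=32d\mu\sum_j\big(\psi_a(i-e_j)-\psi_a(i)\big)^2.
\]
The middle step uses the triangle inequality and $2d(\sqrt\mu-\psi_a(i))^2\le\sum_l(\sqrt{w_l}-\psi_a(i))^2$. Hence
\[
h(x)-\ip p{Dx}\le8dn\|D\psi\|^2\le8\pi^2d^2n/r^2.
\]
Since $r\ge b^{1/d}/2$, part (b) follows from~\eqref{eq:gap}.
\end{proof}

\section*{Proof of Proposition~\ref{prop:floor}}

\begin{proof}
\textbf{Reduction to $d=1$.}
Let $J:\R^N\to\R^n$ extend a signal constantly along the last $d-1$ coordinates. By~\eqref{eq:cert}, $\prox_h(Ju)$ is the extension of the one-dimensional TV proximal point of $u$. The map $u\mapsto(N/n)J^\T\Scal(Ju)$ is a shrinkage operator on $\R^N$, with matrices $\sqrt{N/n}\,W_kJ$ and functions $\phi_k(\sqrt{n/N}\,\cdot)$. Its error is at most $\sqrt{N/n}\,\err(\Scal)$. So it suffices to treat $d=1$, where all constants are absolute.

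\medskip
\textbf{Smoothing the rule.}
Let $\kappa$ be a random number whose logarithm has a fixed smooth density, supported so that $1\le\kappa\le1+1/(14\cdot896)$. Define
\[
\overline\Scal(z)=\E_\kappa\big[\kappa\,\Scal(z/\kappa)\big].
\]
This is a shrinkage operator with the same matrices and with $\overline\phi_k(\rho)=\E_\kappa\phi_k(\rho/\kappa)$. As a function of $\log\rho$, this is the convolution of a function bounded by $1$ with a fixed smooth kernel. Hence $|\rho\overline\phi_k'(\rho)|$ and $|\rho^2\overline\phi_k''(\rho)|$ are at most $C$.

At $u\ne0$, with $\rho=\|u\|$, the map $\overline\Tcal_k(u)=\overline\phi_k(\|u\|)u$ has Jacobian $\overline\phi_k(\rho)I+\overline\phi_k'(\rho)uu^\T/\rho$. Its operator norm is at most $C$, and its derivative in any unit direction has operator norm at most $C/\rho$, whatever the dimension. Treating $\|a\|\le\|u\|/2$ and $\|a\|>\|u\|/2$ separately gives
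\begin{equation}\label{eq:jac}
\|\nabla\overline\Tcal_k(u+a)-\nabla\overline\Tcal_k(u)\|\le C\min\{1,\|a\|/\|u\|\}\qquad(u\ne0,\ u+a\ne0).
\end{equation}

\medskip
\textbf{The cost of smoothing.}
Let $z$ be the image~\eqref{eq:z}. By Lemma~\ref{lem:true}, $\widehat x=\prox_h(z)$, so $z-\widehat x=D^\T p$ for a certificate $p$. The signal $\widehat x$ has at most $3M$ constant pieces, each of length at least $\ell$. Interpolating linearly between the signs of its jumps gives a second certificate $\overline p$ with
\[
\|D^\T\overline p\|^2\le3M\cdot4/\ell=48\Lambda.
\]
The convex combination $(p+(\kappa-1)\overline p)/\kappa$ is also a certificate. Hence $\widehat x=\prox_{\kappa h}(z+(\kappa-1)D^\T\overline p)$, and
\[
\|\widehat x-\prox_{\kappa h}(z)\|\le7(\kappa-1)\sqrt\Lambda\le\sqrt\Lambda/1792.
\]
Since $\prox_{\kappa h}(z)=\kappa\,\prox_h(z/\kappa)$ and $\|z/\kappa\|_\infty\le4$, we obtain
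\begin{equation}\label{eq:smooth}
\|\overline\Scal(z)-\widehat x\|\le2\,\err(\Scal)+\sqrt\Lambda/1792.
\end{equation}

\medskip
\textbf{Bounding the interaction.}
Use~\eqref{eq:R} for $\overline\Scal$. Terms with $B_k=0$ or $w_{km}=0$ vanish. For the others,
\[
F_{km}(u)=\int_0^1\ip{w_{km}}{\nabla\overline\Tcal_k(u+\theta w_{km})\,w_{km}}\,d\theta.
\]
Apply~\eqref{eq:jac}, and then Lemma~\ref{lem:noise}(b) conditionally on $t$ and the bits, for each $\theta$. This gives
\[
|R(\overline\Scal(z))|\le C\sum_{k,m}\|w_{km}\|^2\;\E\Big(\frac{\|B_k\one_{s_m}\|}{\|B_k\|_{\rm F}}\Big)^{1/3}\le C\Lambda\,\ell^{-1/6}.
\]
The last step uses $\E\|B_k\one_{s_m}\|^2\le\|B_k\|_{\rm F}^2/\ell$, Jensen's inequality, and~\eqref{eq:parseval}. Together with Lemma~\ref{lem:true}, \eqref{eq:CS}, and~\eqref{eq:smooth}, it yields
\[
2\,\err(\Scal)\ge\sqrt\Lambda\,\Big(\frac1{1792}-C\ell^{-1/6}\Big).
\]
Fix $\ell$ as a large absolute constant and set $N_0=70\ell$. Then $\Lambda\ge cn$ for $N\ge N_0$, which proves the proposition.
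\end{proof}

\section*{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
\textbf{Part (a).}
By~\cite[Proposition~2]{CSWK}, the output of the Haar operator is $x=z-D^\T p$, where $p$ is the projection of $Dz/(4d)$ onto $\Bcal$. Thus $\ip{q-p}{Dz-4dp}\le0$ for every $q\in\Bcal$. The matrix $\Gamma=4dI-DD^\T$ is positive semidefinite, and $Dx=(Dz-4dp)+\Gamma p$. For a certificate $q$ of $x$,
\[
h(x)-\ip p{Dx}=\ip{q-p}{Dx}\le\ip{q-p}{\Gamma p}\le\tfrac14\ip q{\Gamma q}\le d\|q\|^2\le d\nu.
\]
The second inequality is $\ip{q-2p}{\Gamma(q-2p)}\ge0$. Now apply~\eqref{eq:gap}.

\medskip
\textbf{Part (b).}
Call a block \emph{active} if $W_k\ne0$ and $\zeta_k\not\equiv0$. Only active blocks contribute to $z-\Scal(z)$, and
\[
\ip{z-\Scal(z)}z=\sum_{k\text{ active}}\zeta_k(\|W_kz\|)\,\|W_kz\|.
\]
By~\eqref{eq:eps2} and~\eqref{eq:gap}, $z-\Scal(z)$ lies in the bounded set $D^\T\Bcal$, and
\[
0\le h(\Scal(z))-\ip{z-\Scal(z)}{\Scal(z)}\le\epsilon_2.
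\]
Since $h$ is Lipschitz, $\ip{z-\Scal(z)}z-h(z)$ is bounded uniformly in $z$. Replace $z$ by $\rho z$, divide by $\rho$, and let $\rho\to\infty$. The positive limits $\theta_k=\zeta_k(\infty)$ must then be finite, and
\[
\sum_{k\text{ active}}\theta_k\|W_kz\|=\sum_G\|D_Gz\|\qquad\text{for all }z.
\]
Collect proportional terms and apply Lemma~\ref{lem:indep} below. The coefficients on the left are positive, so each term there is proportional to a term on the right. That is, $W_k^\T W_k=a_k^2D_{G(k)}^\T D_{G(k)}$ for some group $G(k)$ and some $a_k>0$.

Since $N$ is even, the checkerboard $\chi_i=(-1)^{i_1+\dots+i_d}$ is periodic. It has $\|D_G\chi\|^2=4nd/\nu$ for every $G$. The Parseval identity $\sum_k\|W_k\chi\|^2=n$ therefore gives
\begin{equation}\label{eq:budget}
\sum_{k\text{ active}}a_k^2\le\frac\nu{4d}.
\end{equation}

Now take the sum of triangular waves
\[
z_i=2d\sqrt{\frac\nu{nd}}\;\sum_{j=1}^d\min\{i_j,N-i_j\},\qquad0\le i_j<N.
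\]
Every group has $\|D_Gz\|=2d$, so $q=Dz/(2d)$ lies in $\Bcal$. The second difference of a triangular wave of unit slope is $2$ at one point, $-2$ at another, and $0$ elsewhere. The $d$ contributions to $D^\T q$ are orthogonal, so $\|D^\T q\|^2=8\nu/N$.

By the form of the active blocks, $x=\Scal(z)$ equals $z-D^\T p$, where
\[
p_G=q_G\sum_{k:\,G(k)=G}a_k\,\zeta_k(2da_k).
\]
Since $\zeta_k(\rho)\le\rho$, inequality~\eqref{eq:budget} gives $\ip pq\le2d\sum_ka_k^2\le\nu/2$. Therefore
\begin{align*}
\epsilon_2\ge h(x)-\ip p{Dx}\ge\ip{q-p}{Dx}
&=2d\,\ip{q-p}q-\ip{D^\T q}{D^\T p}+\|D^\T p\|^2\\
&\ge d\nu-\tfrac14\|D^\T q\|^2=d\nu-\frac{2\nu}N.\qedhere
\end{align*}
\end{proof}

The last lemma is a form of the classical linear independence of square roots.

\begin{lemma}\label{lem:indep}
Take finitely many nonzero positive semidefinite quadratic forms $Q_l$ on $\R^n$, no two of them proportional. Then the functions $\sqrt{Q_l}$ are linearly independent.
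\end{lemma}

\begin{proof}
Choose $u$ and $v$ such that every $Q_l(v)$ is positive and the ratios $Q_l(u)/Q_l(v)$ are distinct. This is possible because it excludes only the zeros of finitely many nonzero polynomials. Then
\[
Q_l(u+sv)=Q_l(v)(s-w_l)(s-\overline w_l),\qquad\operatorname{Im}w_l\ge0,
\]
and the $w_l$ are distinct, since $|w_l|^2=Q_l(u)/Q_l(v)$.

Suppose a nontrivial combination of the functions $\sqrt{Q_l(u+sv)}$ vanishes for all real $s$. Discard the terms with zero coefficient, and choose $l$ with the least $\operatorname{Im}w_l$. If $w_l$ is real, term $l$ has a corner at $w_l$ while the others are smooth there, a contradiction. Otherwise all terms extend holomorphically to the strip $|\operatorname{Im}s|<\operatorname{Im}w_l$, and the combination vanishes on that strip. As $s\to w_l$ within it, the derivative of term $l$ is unbounded while the other derivatives stay bounded, again a contradiction.
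\end{proof}

\end{document}
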